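# Limits and completeness of the automatic computation of Hessian matrix spectral bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the best results that eigenvalue arithmetic can deliver. The method encloses the spectrum of $\nabla^2\varphi$ on a hyperrectangle with $\mathcal O(n)$ operations per codelist line and without interval matrices. Its output depends on the codelist chosen for $\varphi$. With the established elementary operations, we show that the output always contains a certain difference expression of $\varphi$, which may lie outside the spectrum. As a consequence, there is a regularized logistic loss whose convexity no codelist of any length reveals.

We then add the single operation $e^t-1-t$, which changes neither the class of functions nor the order of the cost per line. The arithmetic becomes complete: every valid lower bound other than the tight one is reached by some codelist of exactly the same function. No method based on interval Hessians has this property. The same operation leads to an exact exponential cone representation of every codelist function with positive definite Hessian on a hyperrectangle.

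## 1. Introduction

We study the eigenvalue arithmetic of Mönnigmann [12] and its sparse refinement by Schulze Darup and Mönnigmann [15]. Both address the following problem. Given a smooth function $\varphi$ on $\mathcal B=[\underline x_1,\overline x_1]\times\dots\times[\underline x_n,\overline x_n]$, find $\underline\lambda\le\lambda_*$ and $\overline\lambda\ge\lambda^*$, where

$$\lambda_*=\min_{x\in\mathcal B}\lambda_{\min}(\nabla^2\varphi(x)),\qquad \lambda^*=\max_{x\in\mathcal B}\lambda_{\max}(\nabla^2\varphi(x)).$$

The lower bound matters most in optimization. A nonnegative one proves convexity, and a negative one yields the convex underestimator [1]

$$\breve\varphi(x)=\varphi(x)-\tfrac12\,\underline\lambda\sum_{\nu=1}^n(\underline x_\nu-x_\nu)(\overline x_\nu-x_\nu).\tag{1.1}$$

Classical methods enclose the Hessians in an interval matrix and bound the spectrum of that matrix. The best possible bounds of this kind are those of Hertz and Rohn [8, 13], whose cost is exponential in $n$. Eigenvalue arithmetic instead passes one eigenvalue interval along each line of a codelist. It matches or beats Hertz and Rohn's method in about 82% of the tests in [15].

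Little is known about what the arithmetic can do in principle. For $n\ge2$, the version in [12] returns an interval containing zero whenever a multiplication occurs. This obstacle was removed in [15], which raises the question whether the remaining overestimation is only due to an unfortunate choice of codelist. We answer this question and prove three results.

1. **The arithmetic of [15] is incomplete** (Thm. 4.6). There are strongly convex functions of two variables, among them polynomials, for which every codelist gives a negative lower bound.
2. **One more operation makes it complete** (Thm. 5.4). Admit $E(t)=e^t-1-t$ as an elementary operation. Then, for every $\lambda<\lambda_*$, some codelist of $\varphi$ gives a lower bound of at least $\lambda$.
3. **The resulting convex functions have exact conic descriptions** (Thm. 6.3). For $\underline\lambda<\lambda_*$, the epigraph of (1.1) is representable with finitely many exponential cones. This also holds for implicitly defined $\varphi$.

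The last two results are existence statements. We prove no bound on the length of the codelist or on the number of cones.

The closest earlier work is the following. For function values, Baader, Mirman and Vechev [3] construct neural networks on which interval arithmetic is almost tight, and they identify limitations in [11]. Their networks approximate the target, whereas we keep $\varphi$ unchanged and bound second derivatives. It has been observed that the rules of disciplined convex programming [6] do not derive the convexity of log-sum-exp from the atoms $\exp$ and $\ln$ [16]. Klaus et al. [9] handle such functions by matching templates in a symbolic Hessian. Our obstruction covers all equivalent expressions, including those with products and nonconvex intermediate results.

Helton and Nie [7] proved semidefinite representability of compact convex semialgebraic sets with smooth, positively curved boundary. Scheiderer [14] showed that second-order cones suffice, even for boundaries given by implicit algebraic functions. Theorem 6.3 is a transcendental counterpart. It supports the experience that convex functions arising in practice are conic representable, which Lubin et al. [10] confirmed for 333 benchmark problems.

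Sections 2 and 3 fix the notation and restate the arithmetic. The three results are proved in Sects. 4, 5 and 6, and Sect. 7 lists open questions.

## 2. Notation and preliminaries

Throughout, $\mathcal B$ has nonempty interior, $\mathcal N=\{1,\dots,n\}$, and $e_\nu$ is the $\nu$-th unit vector. An interval $[a]=[\underline a,\overline a]$ has magnitude $|[a]|=\max\{|\underline a|,|\overline a|\}$ and width $\operatorname{wid}[a]=\overline a-\underline a$. Each elementary interval operation returns its exact range, and $[a]^0=[1,1]$.

A *codelist* is a finite sequence of lines $y_k$ that starts with $y_\nu=x_\nu$, $\nu\in\mathcal N$. Every later line has one of the forms

$$y_i+y_j,\quad y_i+c,\quad c\,y_i,\quad y_iy_j,\quad y_i^m\ (m\ge2\text{ an integer}),\quad 1/y_i,\quad\sqrt{y_i},\quad\exp(y_i),\quad\ln(y_i),$$

with $i,j<k$ and $c\in\mathbb R$. An *$E$-codelist* may also contain lines $E(y_i)$.

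We write $\mathcal F$ for the set of functions computed by codelists in which, at every point of $\mathcal B$, denominators are nonzero and arguments of roots and logarithms are positive. These functions are analytic near $\mathcal B$. The $E$-codelists define the same set. A codelist *of $\varphi$* is one whose last line equals $\varphi$ everywhere on $\mathcal B$. It is *admissible* if all interval operations of Sect. 3 are defined on $\mathcal B$. Only admissible codelists produce bounds.

## 3. Direct computation of eigenvalue bounds along a codelist

We restate the algorithm of [15, Sect. 4.5] with its case distinctions merged. Line $k$ carries enclosures $[y_k]$ and $[\nabla y_k]$ from forward interval differentiation. We put

$$G(y_k)=\Big(\sum_{\nu}|[\nabla y_k]_\nu|^2\Big)^{1/2}.$$

The line also carries sets $S_k\subseteq V_k\subseteq\mathcal N$, the complements of $\mathcal L_k$ and $\mathcal I_k$ in [15]. They are defined as follows.

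- A variable has $V_\nu=\{\nu\}$ and $S_\nu=\emptyset$.
- For the three linear operations, each set is the union of the corresponding sets of the operands.
- For all other operations, $S_k=V_k$ is the union of the sets $V$ of the operands.

The derivative $\partial_\nu y_k$ is constant for $\nu\notin S_k$. The interval $[\lambda_k]$ encloses the eigenvalues of the $S_k\times S_k$ block of $\nabla^2y_k$, and it is $[0,0]$ if $S_k=\emptyset$.

Consider a line with operands $y_i,y_j$. Let $[a]\oplus[b]$ be the smallest interval that contains

$$\mathbf 1_{S_i}(\nu)\,[a]+\mathbf 1_{S_j}(\nu)\,[b]\quad\text{for every }\nu\in S_k,\tag{3.1}$$

and that also contains $0$ if $S_i$ and $S_j$ intersect without being nested.

**Linear operations.** The lines $y_i+y_j$, $y_i+c$ and $cy_i$ receive $[\lambda_i]\oplus[\lambda_j]$, $[\lambda_i]$ and $c[\lambda_i]$, respectively.

**Products.** Let $[a]=[y_j][\lambda_i]$ and $[b]=[y_i][\lambda_j]$. Then $[\lambda_k]=[\Lambda_t]+([a]\oplus[b])$. Here $[\Lambda_t]=2[\nabla y_i]_\nu[\nabla y_j]_\nu$ if $S_k=\{\nu\}$, and otherwise

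$$[\Lambda_t]=\sum_\nu[\nabla y_i]_\nu[\nabla y_j]_\nu+[-\beta,\beta],\qquad\beta=G(y_i)G(y_j).$$

There is one *special case*, namely $V_i=\{p\}$ and $V_j=\{q\}$ with $p\ne q$. Then $[\lambda_k]$ is the smallest interval containing the eigenvalues of all matrices $\left(\begin{smallmatrix}a&c\\c&b\end{smallmatrix}\right)$ with $a\in[a]$, $b\in[b]$ and $c\in[c]=[\nabla y_i]_p[\nabla y_j]_q$.

**Compositions.** Let $[\Lambda_s]=[\nabla y_i]_\nu^2$ if $S_k=\{\nu\}$, and $[\Lambda_s]=[0,G(y_i)^2]$ otherwise. Let $[\mu]=[\lambda_i]$ if $S_i=S_k$, and let $[\mu]$ be the hull of $[\lambda_i]$ and $0$ otherwise. The rules are listed in Tab. 1.

*Table 1. Rules for compositions $y_k=r(y_i)$. The last row is new.*

| $y_k$ | $[\lambda_k]$ |
|---|---|
| $y_i^m$ | $m[y_i]^{m-2}\big((m-1)[\Lambda_s]+[y_i][\mu]\big)$ |
| $1/y_i$ | $[y_k]^2\big(2[y_k][\Lambda_s]-[\mu]\big)$ |
| $\sqrt{y_i}$ | $\frac1{2[y_k]}\big([\mu]-\frac1{2[y_i]}[\Lambda_s]\big)$ |
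| $\exp(y_i)$ | $[y_k]\big([\Lambda_s]+[\mu]\big)$ |
| $\ln(y_i)$ | $\frac1{[y_i]}\big([\mu]-\frac1{[y_i]}[\Lambda_s]\big)$ |
| $E(y_i)$ | $\exp([y_i])[\Lambda_s]+\big(\exp([y_i])-1\big)[\mu]$ |

For the new operation, $[y_k]$ is the range of $E$ on $[y_i]$, and $[\nabla y_k]=(\exp([y_i])-1)[\nabla y_i]$. Its row is an instance of the general rule $[r''][\Lambda_s]+[r'][\mu]$ of [15, Sect. 4.3]. It is therefore valid, and it costs $\mathcal O(n)$ operations like the others.

The output $[\lambda_\varphi]$ is the interval of the last line, enlarged to contain $0$ unless that line has $S_k=\mathcal N$. For the codelist that adds two given codelists, (3.1) implies

$$[\lambda_{g+h}]\subseteq[\lambda_g]+[\lambda_h].\tag{3.2}$$

## 4. Overestimation that no codelist avoids

The operation $E$ is not admitted in this section. The following example motivates the analysis.

**Example 1 (regularized logistic loss).** Let $\mathcal B=[-144,144]^2$ and

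$$\varphi(x)=\ln\big(1+e^{x_1+x_2}\big)+\tfrac1{144}\big(x_1^2+x_2^2\big).$$

The Hessian is $\frac1{72}I+\sigma(x)\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$, where $0<\sigma\le\frac14$, $\sigma(0)=\frac14$ and $\min\sigma<e^{-288}$. Thus $[\lambda_*,\lambda^*]=[\frac1{72},\frac{37}{72}]$.

Every interval Hessian contains the matrix with diagonal entries $\frac1{72}+\min\sigma$ and off-diagonal entries $\frac14$. Hence every method that bounds the spectrum of an interval Hessian returns $\underline\lambda<-0.23$, however that matrix is computed.

Eigenvalue arithmetic avoids this particular loss. To show that it fails nevertheless, we construct a linear functional that its rules cannot distinguish from an eigenvalue.

### 4.1. A difference expression

**Conditions 4.1.** *Let $n\ge2$. Let $x^\circ$ and $\rho>0$ satisfy $x^\circ+\rho(t_1e_1+t_2e_2)\in\mathcal B$ for all $|t_1|,|t_2|\le1$. Define*

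$$D_vf=\frac{f(x^\circ+\rho v)-2f(x^\circ)+f(x^\circ-\rho v)}{\rho^2},$$

$$L(f)=\frac{8D_{e_1}f+8D_{e_2}f+D_{e_1+e_2}f-2\,\partial_1\partial_2f(x^\circ)}{18}.$$

Fix an admissible codelist and put $\theta_k=\frac12|S_k\cap\{1,2\}|$. We prove by induction that

$$L(y_k)\in\theta_k[\lambda_k].\tag{4.1}$$

Replace every line $y(x)$ by $y(x^\circ+\rho x)$, multiply gradient intervals by $\rho$, and multiply eigenvalue intervals by $\rho^2$. This preserves the rules for $[\lambda_k]$, so we may assume $x^\circ=0$ and $\rho=1$. Note that $L$ vanishes on affine functions.

**Lemma 4.2 (sparse lines).** *Relation (4.1) holds if $\theta_k<1$.*

*Proof.* Say $2\notin S_k$. Then $\partial_2y_k$ is constant. So $D_{e_2}y_k$ and $\partial_1\partial_2y_k$ vanish, and $D_{e_1+e_2}y_k=D_{e_1}y_k$. Hence $L(y_k)=\frac12D_{e_1}y_k$. The number $D_{e_1}y_k$ is a value of $\partial_1^2y_k$. It lies in $[\lambda_k]$ if $1\in S_k$ and is zero otherwise. ∎

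From now on let $\theta_k=1$. Averaging (3.1) over $\nu=1,2$ gives

$$\theta_i[a]+\theta_j[b]\subseteq[a]\oplus[b].\tag{4.2}$$

### 4.2. The sum of two functions

**Lemma 4.3 (linear operations).** *The three linear operations preserve (4.1).*

*Proof.* For sums, combine the linearity of $L$ with (4.2). The other two operations leave $S_i$ unchanged and act in the same way on both sides of (4.1). ∎

### 4.3. The composition of two functions

**Lemma 4.4 (compositions).** *The first five operations of Tab. 1 preserve (4.1).*

*Proof.* Write $h=y_i$, $y_k=r(h)$, $I=h(\mathcal B)$, $s_0=h(0)$ and $G=G(h)$. Since $\theta_k=1$, we have $[\Lambda_s]=[0,G^2]$. The interval $[\mu]$ contains $L(h)$ and all eigenvalues of the leading $2\times2$ block of $\nabla^2h$. We use three properties, in which $s,s'\in I$, $\gamma\in[0,G^2]$ and $\mu\in[\mu]$ are arbitrary.

- (a) $r''(s)\gamma+r'(s)\mu\in[\lambda_k]$.
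- (b) If $r$ is an $m$-th power, then $r''(s)\big(\gamma+\frac{s'\mu}{m-1}\big)\in[\lambda_k]$.
- (c) On an interval where $r'\neq0$, also $r''\ne0$, and $|r''|$ is nondecreasing in the direction in which $|r'|$ increases.

They persist when $(r,[\lambda_k])$ is replaced by $(-r,-[\lambda_k])$. They also persist when $(r(s),h,[\mu])$ is replaced by $(r(-s),-h,-[\mu])$. It therefore suffices to prove $L(y_k)\ge\underline\lambda_k$ for the functions $\pm r(\pm s)$, assuming $r'(s_0)\ge0$.

Now let $\mu=\underline\mu$, and put

$$R(s)=r(s)-r(s_0)-r'(s_0)(s-s_0),\qquad W=r'(s_0)\mu-\underline\lambda_k.$$

By (a), we have $W\ge0$ and

$$\gamma R''(s)+\mu R'(s)\ge-W\qquad(s\in I,\ 0\le\gamma\le G^2).\tag{4.3}$$

Since $L(y_k)=r'(s_0)L(h)+L(R\circ h)$, it remains to show $L(R\circ h)\ge-W$. This is trivial if $G=0$, so let $G>0$.

*Step 1: a bound for the function values.* For $v=v_1e_1+v_2e_2$ with $|v_1|,|v_2|\le1$, let

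$$G_v=|v_1|\,|[\nabla h]_1|+|v_2|\,|[\nabla h]_2|.$$

Then $|h(v)-s_0|\le G_v\le\|v\|_2G$. We claim that

$$R(h(v))\ge-\frac{W\,G_v^2}{2G^2}.\tag{4.4}$$

This is clear if $R\ge0$ on $I$. By Taylor's theorem, it also holds if

$$G^2r''\ge-W\quad\text{between }s_0\text{ and }h(v).\tag{4.5}$$

We may thus assume that $r$ is not convex on $I$.

Suppose first that $r'$ has no zero in $I$. By (c), $r'>0>r''$ and $r''$ is nondecreasing.

- If $\mu\le0$, then (4.3) at $s=\min I$ gives (4.5), since $R'(\min I)\ge0$.
- If $h(v)\ge s_0$, then (4.3) at $s=s_0$ gives (4.5).
- If $\mu>0$ and $h(v)<s_0$, then $\eta(t)=h(tv)$ is convex. So $\eta\le s_0$ and $R'(\eta)\ge0$ on $[0,1]$. Moreover, $\eta'^2\le G_v^2$ and $\eta''\ge\mu G_v^2/G^2$. Therefore
$$(R\circ\eta)''\ge\frac{G_v^2}{G^2}\big(G^2R''(\eta)+\mu R'(\eta)\big)\ge-\frac{WG_v^2}{G^2}.$$
Integrating twice gives (4.4).

Suppose next that $r'$ has a zero in $I$. Then $r(s)=\pm s^m$ and $0\in I$. Let $s_*$ minimize $r''$ on $I$.

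- If $r'(s_0)\mu\ge0$, then (b) with $s=s_*$ and $s'=0$ gives $\underline\lambda_k\le G^2r''(s_*)$. This implies (4.5).
- If $r'(s_0)\mu<0$ and $m$ is even, then $r=-s^m$. Property (b) with $s=s_*$ and $s'=s_0$ gives
$$\underline\lambda_k\le G^2r''(s_*)+\frac{r''(s_*)}{r''(s_0)}\,r'(s_0)\mu\le G^2r''(s_*)+r'(s_0)\mu,$$
which implies (4.5).
- If $r'(s_0)\mu<0$ and $m$ is odd, then $r=s^m$, $\mu<0$ and $s_*=\min I<0$. If $|s_*|\ge|s_0|$, then $R'(s_*)\ge0$, and (4.3) gives (4.5). Otherwise $s_0>0$ and $I\subset(-s_0,\infty)$, where $R\ge0$.

This proves (4.4).

*Step 2: the mixed derivative.* With $b_\nu=\partial_\nu h(0)$,

$$18L(R\circ h)=8\!\!\sum_{v=\pm e_1,\pm e_2}\!\!R(h(v))+\!\!\sum_{v=\pm(e_1+e_2)}\!\!R(h(v))-2r''(s_0)b_1b_2.$$

By (4.4), the first two terms are at least $-8W$ and $-2W$. The last is at least $-|r''(s_0)|(b_1^2+b_2^2)$. If $r''(s_0)\le0$, this is at least $-W$ by (4.3), and we are done.

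Let $r''(s_0)>0$. Then $r''\ge r''(s_0)$ on $I\cap[s_0,\infty)$ by (c). For each $\nu\in\{1,2\}$, choose $v=\pm e_\nu$ such that $h(tv)\ge s_0+|b_\nu|t+\mu t^2/2$ on $[0,1]$.

- If $\mu\ge-|b_\nu|$, then $h(v)\ge s_0+|b_\nu|/2$, so $8R(h(v))\ge r''(s_0)b_\nu^2$. We use this in place of (4.4) for this $v$. It cancels the term $-r''(s_0)b_\nu^2$.
- If $\mu<-|b_\nu|$, take $t=|b_\nu/\mu|$ and $s=h(tv)$. Then $R'(s)\ge r''(s_0)b_\nu^2/(2|\mu|)$. Now (4.3) with $\gamma=0$ gives $r''(s_0)b_\nu^2\le2W$.

Altogether $18L(R\circ h)\ge-14W\ge-18W$. ∎

### 4.4. The product of two functions

**Lemma 4.5 (products).** *Products preserve (4.1).*

*Proof.* Write $g=y_i$, $h=y_j$ and $f=(g-g(0))(h-h(0))$. Then

$$L(gh)=h(0)L(g)+g(0)L(h)+L(f).\tag{4.6}$$

The first two terms lie in $\theta_i[a]$ and $\theta_j[b]$. By (4.2), their sum lies in $[a]\oplus[b]$.

Define $\beta_2$ like $\beta$, but using only the gradient components $1$ and $2$. By the mean value theorem, $t_\nu=\frac12D_{e_\nu}f$ lies in $[\nabla g]_\nu[\nabla h]_\nu$ for $\nu=1,2$. The Cauchy–Schwarz inequality yields

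$$|t_1+t_2|\le\beta_2,\qquad|D_{e_1+e_2}f|\le4\beta_2,\qquad|\partial_1\partial_2f(0)|\le\beta_2.$$

Hence $|L(f)-t_1-t_2|\le\frac49\beta_2$.

For $\nu\ge3$, choose any $t_\nu\in[\nabla g]_\nu[\nabla h]_\nu$. Again by Cauchy–Schwarz, $\sum_{\nu\ge3}|t_\nu|\le\beta-\beta_2$. Thus $|L(f)-\sum_\nu t_\nu|\le\beta$, so $L(f)\in[\Lambda_t]$. This settles the general rule.

In the special case, $t_1=t_2=0$ and $\beta_2=|[c]|$. By (4.6), $L(gh)$ is within $|[c]|$ of $(a+b)/2$ for some $a\in[a]$ and $b\in[b]$. It therefore lies between the two eigenvalues of $\left(\begin{smallmatrix}a&c\\c&b\end{smallmatrix}\right)$, where $c\in[c]$ has maximal modulus. ∎

### 4.5. Consequences for arbitrary codelists

**Theorem 4.6 (unavoidable overestimation).** *Assume Conds. 4.1. Every admissible codelist of $\varphi$ satisfies $L(\varphi)\in[\lambda_\varphi]$. This remains true if all $[y_k]$ and $[\nabla y_k]_\nu$ are replaced by the exact ranges.*

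*Proof.* Lemmas 4.2–4.5 give (4.1) for the last line, and $\theta_k[\lambda_k]\subseteq[\lambda_\varphi]$ there. The proofs did not use how the enclosures of values and gradients were obtained. ∎

The theorem also covers the method of [12], whose intervals contain those considered here [15, Sect. 4.5].

**Example 2 (Exmp. 1 revisited).** Take $x^\circ=0$ and $\rho=144$. We have

$$\ln(1+e^t)+\ln(1+e^{-t})-2\ln2=2\ln\cosh(t/2)\le|t|.$$

So the logistic term contributes at most $\frac1\rho-\frac1{36}$ to $L(\varphi)$, and the quadratic term contributes $\frac1{72}$. Every admissible codelist therefore gives

$$\underline\lambda_\varphi\le-\tfrac1{144},\qquad\text{although}\qquad\lambda_*=\tfrac1{72}.$$

Both $L$ and $\lambda_*$ are continuous in the $C^2$ norm. Hence all polynomials sufficiently close to $\varphi$ in this norm are strongly convex, and no codelist detects their convexity.

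## 5. Completeness with one additional operation

The function $E$ violates property (c) on the negative axis. We show that this removes every obstruction. The idea is to split $\varphi$ exactly into a quadratic, a function whose convexity the arithmetic recognizes, and a small remainder. The main work is to make the arithmetic recognize that the remainder is small.

### 5.1. Small functions have codelists with small bounds

For a smooth function $f$ on $\mathcal B$, define

$$\|f\|_{\rm c}=\inf\big(|[f]|+G(f)+|[\lambda_f]|\big).$$

The infimum runs over all admissible $E$-codelists of $f$, with $\inf\emptyset=\infty$. Let $\|f\|_{\rm d}$ be the norm of $C^{8n}(\mathcal B)$, and let $\|f\|=\|f\|_{\rm c}+\|f\|_{\rm d}$. The letter $C$ denotes constants, at least $1$, that depend only on $\mathcal B$.

**Lemma 5.1 (basic estimates).** *The function $\|\cdot\|$ is subadditive and absolutely homogeneous, and $\|gh\|\le C\|g\|\|h\|$. If $\|\delta\|\le\frac14$, then*

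$$\Big\|\frac1{1+\delta}-1\Big\|+\big\|\sqrt{1+\delta}-1\big\|+\|\ln(1+\delta)\|\le C\|\delta\|,\qquad\|E(\delta)\|\le C\|\delta\|^2.$$

*Proof.* For $\|\cdot\|_{\rm d}$, these are consequences of the product and chain rules. For $\|\cdot\|_{\rm c}$, the claims on linear operations follow from the rules and (3.2). Products satisfy

$$G(gh)\le|[g]|\,G(h)+|[h]|\,G(g),\qquad|[\lambda_{gh}]|\le|[g]|\,|[\lambda_h]|+|[h]|\,|[\lambda_g]|+2G(g)G(h),\tag{5.1}$$

also in the special case.

For the remaining claims, take a codelist of $\delta$ whose three magnitudes sum to $d\le\frac12$, and append the operation in question. By Tab. 1, the three new magnitudes are at most $Cd$. For $E$ they are at most $Cd^2$, because $|E([\delta])|\le d^2$, $|\exp([\delta])-1|\le2d$ and $|[\Lambda_s]|\le d^2$. ∎

The quadratic estimate for $E$ is the first place where the new operation is used. Evaluating $\exp(\delta)-1-\delta$ line by line would give only a linear estimate.

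**Proposition 5.2 (control of the computed bounds).** *Every $f\in\mathcal F$ satisfies $\|f\|_{\rm c}\le C\|f\|_{\rm d}$.*

*Proof.* For polynomials this is Lem. A.1 in the appendix. Let $\mathcal G$ be the set of smooth functions that are $\|\cdot\|$-limits of polynomials. It is an algebra, and it is closed under $\|\cdot\|$-limits. Passing to the limit in Lem. A.1 gives

$$\|f\|\le C\|f\|_{\rm d}\qquad(f\in\mathcal G).\tag{5.2}$$

It suffices to prove $\mathcal F\subseteq\mathcal G$. So let $g\in\mathcal G$. We treat the four nonpolynomial operations in turn, using that polynomials are dense in $C^{8n}(\mathcal B)$.

*Reciprocal.* Let $g\ne0$ on $\mathcal B$, and choose polynomials $P_j\to1/g$ in $\|\cdot\|_{\rm d}$. Then $\delta_j=gP_j-1$ lies in $\mathcal G$. By (5.2), $\|\delta_j\|\to0$ and $\|P_j\|$ stays bounded. Lemma 5.1 shows that

$$\frac1g-P_j=P_j\Big(\frac1{1+\delta_j}-1\Big)$$

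tends to zero in $\|\cdot\|$.

*Square root.* Let $g>0$, and choose positive polynomials $P_j\to\sqrt g$ in $\|\cdot\|_{\rm d}$. By the previous step, $\delta_j=g/P_j^2-1$ lies in $\mathcal G$. The same argument applies to $\sqrt g-P_j=P_j(\sqrt{1+\delta_j}-1)$.

*Exponential.* For large $m$, put

$$p_m=(1+g/m)^m\in\mathcal G,\qquad\delta_m=\frac{E(g/m)}{1+g/m}.$$

Then $e^g=p_m(1+\delta_m)^m$. The $p_m$ converge in $\|\cdot\|_{\rm d}$, so $\|p_m\|$ is bounded by (5.2). Lemma 5.1 gives $\|\delta_m\|=\mathcal O(m^{-2})$. By the binomial theorem,

$$\|e^g-p_m\|\le C\|p_m\|\big((1+C\|\delta_m\|)^m-1\big)\to0.$$

*Logarithm.* Let $g>0$, and choose polynomials $P_j\to\ln g$ in $\|\cdot\|_{\rm d}$. By the previous step, $\delta_j=ge^{-P_j}-1$ lies in $\mathcal G$. So $\|\delta_j\|\to0$ by (5.2), and $\ln g-P_j=\ln(1+\delta_j)$ tends to zero in $\|\cdot\|$. ∎

### 5.2. Approximation by recognizably convex functions

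Let $\psi(t)=E(-t)=t-1+e^{-t}$. Let $\mathcal K(\mathcal B)\subset\mathcal F$ consist of the functions obtained from affine functions by the following steps:

- taking sums and nonnegative multiples;
- applying $\psi$ to a line whose computed value interval on $\mathcal B$ lies in $[0,\infty)$.

These $E$-codelists satisfy

$$[\lambda_f]\subset[0,\infty).\tag{5.3}$$

Indeed, affine lines have the interval $[0,0]$, and sums and nonnegative multiples preserve (5.3). When $\psi$ is applied, the operand of $E$ has nonpositive value and eigenvalue intervals. Both summands in the last row of Tab. 1 are then nonnegative. This is the second place where the new operation is used.

**Lemma 5.3 (density).** *Let $\chi$ be smooth and convex on a hyperrectangle $\mathcal B'$ whose interior contains $\mathcal B$. Then $\chi$ is a $\|\cdot\|_{\rm d}$-limit of functions in $\mathcal K(\mathcal B)$.*

*Proof.* We first approximate $t_+=\max\{t,0\}$. For $t\ge0$ we have $(t-1)_+\le\psi(t)\le t$. For $t\ge\ln m$ we also have $\psi(t)\le t-1+1/m$. The $m$-fold iterate therefore satisfies

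$$(t-m)_+\le\psi^{\circ m}(t)\le\max\{\ln m,\ t-m+1\}\qquad(t\ge0).$$

Hence, for each $a>0$, the function $\frac am\psi^{\circ m}(\frac ma t)$ tends to $(t-a)_+$ uniformly on $[0,\infty)$.

Next we form maxima one affine function at a time, as is done for input convex networks in [4]. Let $f\in\mathcal K(\mathcal B')$ and let $\ell$ be affine. Choose $a>0$ so large that the computed interval of $t=f-\ell+a$ is nonnegative. Then

$$\ell+\tfrac am\,\psi^{\circ m}\big(\tfrac ma\,t\big)\in\mathcal K(\mathcal B')$$

converges uniformly to $\max\{f,\ell\}$. By induction, every maximum of finitely many affine functions is a uniform limit of elements of $\mathcal K(\mathcal B')$. So is $\chi$, which is a uniform limit of maxima of its tangent planes.

Finally, we improve the convergence. Let $\omega\ge0$ be a smooth function of integral one, with support so small that $\mathcal B-z$ lies in the interior of $\mathcal B'$ for all $z\in\operatorname{supp}\omega$. The following limits hold in $\|\cdot\|_{\rm d}$:

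1. $\chi*\omega\to\chi$ as the support shrinks to the origin.
2. For fixed $\omega$, $f*\omega\to\chi*\omega$ as $f\to\chi$ uniformly on $\mathcal B'$.
3. For fixed $\omega$ and $f\in\mathcal K(\mathcal B')$, the Riemann sums of $\int f(x-z)\,\omega(z)\,dz$ tend to $f*\omega$, since $f$ is smooth.

Interval arithmetic is monotone with respect to inclusion, so each translate $f(\cdot-z)$ lies in $\mathcal K(\mathcal B)$. The Riemann sums are nonnegative combinations of such translates and lie in $\mathcal K(\mathcal B)$ as well. ∎

### 5.3. Arbitrarily tight eigenvalue bounds

**Theorem 5.4 (completeness).** *Let $\varphi\in\mathcal F$. For every $\lambda<\lambda_*$, there is an admissible $E$-codelist of $\varphi$ with $\underline\lambda_\varphi\ge\lambda$. For every $\lambda>\lambda^*$, there is one with $\overline\lambda_\varphi\le\lambda$. In particular, $\nabla^2\varphi$ is positive definite on $\mathcal B$ if and only if some $E$-codelist of $\varphi$ gives $\underline\lambda_\varphi>0$.*

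*Proof.* Fix $\lambda'\in(\lambda,\lambda_*)$ and let $q(x)=\frac12\sum_\nu x_\nu x_\nu$. This codelist gives $[\lambda_q]=[1,1]$, since its summands have disjoint sets $S_k$.

The function $\chi=\varphi-\lambda'q$ is convex on a slightly larger hyperrectangle. By Lem. 5.3, there is an $f\in\mathcal K(\mathcal B)$ for which $\|\chi-f\|_{\rm d}$ is as small as we wish. Since $\chi-f\in\mathcal F$, Prop. 5.2 then provides an $E$-codelist of $\chi-f$ with $|[\lambda_{\chi-f}]|<\lambda'-\lambda$.

Add the three codelists in the exact identity

$$\varphi=\lambda'q+f+(\chi-f).$$

Relations (3.2) and (5.3) give $\underline\lambda_\varphi\ge\lambda'+0-(\lambda'-\lambda)=\lambda$. For upper bounds, apply this to $-\varphi$. ∎

The rules are monotone with respect to inclusion, so the bound persists when the same codelist is evaluated on any smaller hyperrectangle. Moreover, whenever another method returns a bound that is not tight, some $E$-codelist does strictly better.

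For Exmp. 1, where $\lambda_*=\frac1{72}$, the comparison is as follows.

| method | lower bound |
|---|---|
| any interval Hessian | below $-0.23$ |
| arithmetic of [15], any codelist | at most $-\frac1{144}$ |
| arithmetic with $E$, suitable codelist | arbitrarily close to $\frac1{72}$ |

Theorem 5.4 uses separate codelists for the two bounds. This cannot be avoided.

**Proposition 5.5 (width for a single codelist).** *Every admissible $E$-codelist of $\varphi$ satisfies, for all $x\in\mathcal B$,*

$$\operatorname{wid}[\lambda_\varphi]\ge\frac1n\sum_{p\ne q}|\partial_p\partial_q\varphi(x)|.$$

*Proof.* Fix $x$ and let $O(f)=\sum_{p\ne q}|\partial_p\partial_qf(x)|$. We show $O(y_k)\le|S_k|\operatorname{wid}[\lambda_k]$ by induction. The case $|S_k|\le1$ is trivial. Summing the widths in (3.1) over $\nu$ gives

$$|S_k|\operatorname{wid}([a]\oplus[b])\ge|S_i|\operatorname{wid}[a]+|S_j|\operatorname{wid}[b].$$

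This handles sums, and the other linear operations are immediate.

For products,

$$O(gh)\le|h(x)|\,O(g)+|g(x)|\,O(h)+2\|\nabla g(x)\|_1\|\nabla h(x)\|_1.$$

The first two terms are covered by the previous inequality. The last is at most $2|S_k|\beta\le|S_k|\operatorname{wid}[\Lambda_t]$. In the special case, $O(gh)\le2|[c]|\le\operatorname{wid}[\lambda_k]$.

For compositions, property (a) also holds for $E$. At $s=h(x)$ it gives $\operatorname{wid}[\lambda_k]\ge|r''(s)|G(h)^2+|r'(s)|\operatorname{wid}[\mu]$. This suffices, since $O(r\circ h)\le|r''(s)|\,|S_k|\,G(h)^2+|r'(s)|\,O(h)$. ∎

For example, let $\varphi$ be quadratic, with Hessian equal to a symmetric Hadamard matrix divided by $\sqrt n$. Its eigenvalues are $\pm1$, but every computed interval has width at least $(n-1)/\sqrt n$.

## 6. Exact conic representation of the convex underestimator

The function $E$ also describes the exponential cone

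$$K_{\exp}=\operatorname{cl}\{a\,(e^s,1,s):a\ge0,\ s\in\mathbb R\}.$$

Indeed,

$$E(s-s')=\big\langle(e^s,1,s),\,(e^{-s'},s'-1,-1)\big\rangle,\tag{6.1}$$

and the second vector lies in the dual cone because $E\ge0$. We call a set *representable* if it is a linear projection of an affine section of a finite product of copies of $K_{\exp}$ and $[0,\infty)$.

**Conditions 6.1.** *Near every $x^\circ\in\mathcal B$, the function $\varphi$ is the first component of a smooth solution $y(x)\in\mathbb R^d$ of a system $F(x,y)=0$ of $d$ equations. The components of $F$ are polynomials in the coordinates $z_\alpha$ of $z=(x,y)$ and in their exponentials $e^{z_\alpha}$. The matrix $F_y$ is invertible at $z(x^\circ)$.*

Every $\varphi\in\mathcal F$ satisfies these conditions. Take the codelist lines as unknowns, and write reciprocals, roots and logarithms as $y_ky_i=1$, $y_k^2=y_i$ and $e^{y_k}=y_i$. In the order of the codelist, $F_y$ is triangular with nonzero diagonal.

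We write $\Delta g=g(x)-g(\xi)$. Let $\mathcal C$ be the cone of germs at $(x^\circ,x^\circ)$ of finite sums

$$\sum_ja_j(x)\,b_j(\xi)\,E(\Delta g_j),$$

where all functions are continuous and $a_j,b_j\ge0$. The idea of absorbing higher-order terms in a sum of squared differences, used in the next proof, appears in the algebraic setting in [14, Lem. 3.12]. The new point is Step 2.

**Lemma 6.2 (local convexity identity).** *Assume Conds. 6.1 and $\underline\lambda<\lambda_*$. At every $x^\circ\in\mathcal B$, the germ of $\Delta\breve\varphi-\nabla\breve\varphi(\xi)^T\Delta x$ lies in $\mathcal C$.*

*Proof.* The cone contains every square $(\Delta g)^2$. To see this, shift $g$ to be positive and use

$$(\Delta g)^2=g(x)g(\xi)\big(E(\Delta\ln g)+E(-\Delta\ln g)\big).$$

Let $u=\|\Delta z\|_2^2\in\mathcal C$. For a germ $p$, define the seminorm

$$|p|_u=\inf\{M\ge0:Mu\pm p\in\mathcal C\}\in[0,\infty].$$

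Write $p\approx p'$ if $|p-p'|_u=0$. Quadratic forms in $\Delta z$ with constant coefficients have finite seminorm.

*Step 1: coefficients can be frozen.* Let $|p|_u<\infty$, and let $\tau$ be a finite sum of products $a(x)b(\xi)$ of continuous functions. We claim that

$$\tau p\approx\tau(x^\circ,x^\circ)\,p.\tag{6.2}$$

Suppose $0\le a\le A$, $0\le b\le B$ and $Mu\pm p\in\mathcal C$. Then

$$ABMu\pm abp=ab\,(Mu\pm p)+\big((A-a)B+a(B-b)\big)Mu\in\mathcal C.$$

Shrinking the neighborhood gives $|abp|_u\le a(x^\circ)b(x^\circ)|p|_u$. Now $\tau-\tau(x^\circ,x^\circ)$ is a signed sum of such nonnegative products, each with $a(x^\circ)b(x^\circ)=0$. This proves (6.2).

*Step 2: $E(\Delta z_\alpha)\approx\frac12(\Delta z_\alpha)^2$.* Let $t=c\,\Delta z_\alpha$ with $c>0$. We use the identities

$$2t^2-E(t)=2e^tE(-t)+(1-2t)E(t),\qquad E(2t)=t^2+(1+t+e^t)E(t).$$

Near $(x^\circ,x^\circ)$, the factor $1-2t$ is the sum of a positive function of $x$ and a positive function of $\xi$. So the first identity gives $2t^2-E(t)\in\mathcal C$, and hence $|E(t)|_u\le2c^2$. Consequently,

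$$d(c):=|E(t)-t^2/2|_u\le3c^2.$$

The second identity and (6.2) give $E(2t)\approx t^2+2E(t)$, so $d(2c)=2d(c)$. Thus $d(1)=2^kd(2^{-k})\le3\cdot2^{-k}$ for all $k$, and $d(1)=0$.

*Step 3: exponential polynomials.* For a polynomial $P$ in the $z_\alpha$ and $e^{z_\alpha}$, put

$$\ell_P=\nabla P(z(\xi))^T\Delta z,\qquad T_P=\Delta P-\ell_P.$$

We claim that $T_P\approx$ a quadratic form in $\Delta z$ with constant coefficients. This is trivial for affine $P$. For $P=e^{z_\alpha}$ we have $T_P=e^{z_\alpha(\xi)}E(\Delta z_\alpha)$, so it follows from Steps 1 and 2. The claim passes to sums. By (6.2) it also passes to products, because

$$T_{PQ}=P(z(\xi))\,T_Q+Q(z(\xi))\,T_P+\ell_P\ell_Q+\ell_PT_Q+\Delta Q\,T_P.$$

*Step 4: the implicit function.* Along the solution, $\Delta F=0$ and $F_x+F_yy'=0$. Hence

$$\Delta y-y'(\xi)\Delta x=-F_y(z(\xi))^{-1}T_F.$$

By Steps 1 and 3, every component of $w=\Delta z-z'(\xi)\Delta x$ is $\approx$ a quadratic form in $\Delta z$. Put $Z=z'(x^\circ)$ and $v=z'(\xi)\Delta x$. Then (6.2) gives

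$$\Delta z_\alpha\Delta z_\beta=v_\alpha v_\beta+v_\alpha w_\beta+\Delta z_\beta\,w_\alpha\approx(Z\Delta x)_\alpha(Z\Delta x)_\beta.$$

Therefore $u\approx\|Z\Delta x\|_2^2$, and

$$\Delta\breve\varphi-\nabla\breve\varphi(\xi)^T\Delta x\approx\Delta x^TH\Delta x$$

for a constant symmetric matrix $H$.

Elements of $\mathcal C$ are nonnegative, so germs of seminorm zero are $o(\|\Delta x\|_2^2)$ at $(x^\circ,x^\circ)$. Taylor's theorem thus gives $H=\frac12(\nabla^2\varphi(x^\circ)-\underline\lambda I)\succ0$. Choose $\varepsilon>0$ with $H\succeq\varepsilon Z^TZ$. The germ in the lemma then equals

$$\Delta x^T(H-\varepsilon Z^TZ)\Delta x+(\varepsilon u+p),\qquad|p|_u=0.$$

Both summands lie in $\mathcal C$. ∎

**Theorem 6.3 (exponential cone representation).** *Assume Conds. 6.1 and $\underline\lambda<\lambda_*$. Then $\{(x,t):x\in\mathcal B,\ t\ge\breve\varphi(x)\}$ is representable. In particular, the epigraph of $\varphi$ over $\mathcal B$ is representable if $\nabla^2\varphi\succ0$ on $\mathcal B$.*

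*Proof.* We turn a factorization into a lift as in [5] and join local pieces as in [7]. By Lem. 6.2, identity (6.1) and compactness, $\mathcal B$ is a finite union of hyperrectangles $\mathcal B_l$ such that

$$\Delta\breve\varphi-\nabla\breve\varphi(\xi)^T\Delta x=\langle A_l(x),A_l^*(\xi)\rangle\qquad(x,\xi\in\mathcal B_l).$$

Here $A_l$ takes values in a product $K_l$ of exponential cones, and $A_l^*$ takes values in its dual cone.

Consider the constraints

$$(x,t,1)=\sum_l(x^l,t_l,\theta_l),\qquad\theta_l\ge0,\quad s_l\ge0,\quad x^l\in\theta_l\mathcal B_l,\quad w_l\in K_l,$$

$$t_l-\theta_l\breve\varphi(\xi)-\nabla\breve\varphi(\xi)^T(x^l-\theta_l\xi)=s_l+\langle w_l,A_l^*(\xi)\rangle\quad\text{for all }\xi\in\mathcal B_l.$$

The last line consists of linear equations in finitely many unknowns, so finitely many of them imply the rest. The set of feasible $(x,t)$ is therefore representable.

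Let $x\in\mathcal B_l$ and $t\ge\breve\varphi(x)$. Then $(x,t)$ is feasible: take $(x^l,t_l,\theta_l)=(x,t,1)$, $w_l=A_l(x)$ and $s_l=t-\breve\varphi(x)$, and set all other blocks to zero.

Conversely, consider a feasible point. If $\theta_l>0$, the choice $\xi=x^l/\theta_l$ gives $t_l\ge\theta_l\breve\varphi(x^l/\theta_l)$. If $\theta_l=0$, then $x^l=0$ and $t_l\ge0$. Convexity of $\mathcal B$ and $\breve\varphi$ now gives $x\in\mathcal B$ and $t\ge\breve\varphi(x)$.

The last claim is the case $\underline\lambda=0$. ∎

## 7. Conclusion

With its established operations, eigenvalue arithmetic misses strongly convex functions regardless of how they are written. The cause lies in the choice of elementary operations. Once $e^t-1-t$ is admitted, every valid bound short of the tight one is reached by some codelist, still at $\mathcal O(n)$ operations per line. Methods based on interval Hessians cannot achieve this. The associated underestimators are exactly representable with exponential cones.

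Two questions remain open. We have not treated the tight case $\underline\lambda=\lambda_*$. Our codelists may also be very long. A general construction that is efficient in $n$ should not be expected, since deciding convexity on a hyperrectangle is NP-hard already for cubic polynomials [2]. It would be useful to identify classes of functions for which short codelists suffice.

## Appendix A. Supplementary result

**Lemma A.1 (polynomials).** *Every polynomial $P$ satisfies $\|P\|_{\rm c}\le C\|P\|_{\rm d}$, with $C$ independent of the degree.*

*Proof.* Let $t_\nu$ be the affine function of $x_\nu$ that maps $[\underline x_\nu,\overline x_\nu]$ onto $[-1,1]$. We first construct codelists for the Chebyshev polynomials $T_m(t_\nu)$.

Compute $\tau_j=T_{2^j}(t_\nu)$ from $\tau_0=t_\nu$ and $\tau_{j+1}=2\tau_j^2-1$, using the power operation. Then $[\tau_j]=[-1,1]$ and

$$G(\tau_{j+1})\le4G(\tau_j),\qquad|[\lambda_{\tau_{j+1}}]|\le4\big(G(\tau_j)^2+|[\lambda_{\tau_j}]|\big).$$

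Hence $G(\tau_j)\le C4^j$ and $|[\lambda_{\tau_j}]|\le C16^j$.

Compute the remaining $T_m$ from

$$T_{2^j+l}=2\tau_jT_l-T_{2^j-l},\qquad1\le l\le2^j.$$

Let $a_j$, $b_j$ and $c_j$ be the maxima of $|[T_m]|$, $G(T_m)$ and $|[\lambda_{T_m}]|$ over $m\le2^j$. By (5.1),

$$a_{j+1}\le3a_j,\qquad b_{j+1}\le3b_j+C4^ja_j,\qquad c_{j+1}\le3c_j+C4^jb_j+C16^ja_j.$$

So $a_j\le C3^j$, $b_j\le C12^j$ and $c_j\le C48^j$. This gives $\|T_m(t_\nu)\|_{\rm c}\le C(1+m)^6$.

Finally, expand

$$P=\sum_\alpha p_\alpha\prod_{\nu=1}^nT_{\alpha_\nu}(t_\nu).$$

The $p_\alpha$ are the cosine coefficients of $P$ under the substitution $t_\nu=\cos\vartheta_\nu$. Integrating by parts eight times in each variable with $\alpha_\nu\ne0$ yields

$$|p_\alpha|\le C\|P\|_{\rm d}\prod_\nu(1+\alpha_\nu)^{-8}.$$

Applying (5.1) to the products of $n$ factors and summing, we obtain

$$\|P\|_{\rm c}\le C\|P\|_{\rm d}\sum_\alpha\prod_\nu(1+\alpha_\nu)^{-2}\le C\|P\|_{\rm d}.\qquad∎$$
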